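# A scaling-independent length bound for diagonally scaled gradient methods with piecewise doubling convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study gradient trajectories with arbitrary nonnegative diagonal scalings for minimizing a sum of convex losses of linear forms over a polyhedron. Each loss is assumed to have finitely many pieces with doubling derivatives, as do the least squares, $\ell_q$, Huber and hinge losses. We prove that the length of a trajectory is at most a constant times the net change in the linear forms. The constant depends only on the coefficient matrices, the number of pieces and the doubling constant. It is independent of the scalings, the weights of the losses and the right-hand sides. In particular, bounded trajectories converge for all real-analytic or semialgebraic convex losses on the line. The bound extends to coordinate descent in any order without overshooting and, for Lipschitz gradients, to sufficiently short explicit steps. Examples show that convergence can fail for general convex analytic objectives and under exact line search.

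## 1 Introduction

Many fitting problems have the form

$$\min_{x\in P} f(x)\equiv\sum_{j=1}^m g_j(a_j^Tx),\qquad P=\{x\in\mathbb R^n: Bx\le b\}, \tag{1}$$

where the $a_j^T$ are the rows of a matrix $A$ and the losses $g_j$ are convex. Nonnegative least squares, the lasso and support vector machines are examples. We make no assumption on rank, degeneracy or uniqueness of solutions. Our class of losses is the following.

**Definition 1.** *A convex $C^1$ function $g$ on $\mathbb R$ is $\kappa$-doubling if the increments of $g'$ over any two adjacent intervals of equal length differ by a factor of at most $\kappa$. A convex function on $\mathbb R$ is $(\kappa,\nu)$-regular if $\mathbb R$ can be cut into at most $\nu$ intervals, on each of which it agrees with a $\kappa$-doubling function.*

Affine functions are doubling. The constants $\kappa$ and $\nu$ survive translation, multiplication by a positive weight and addition of an affine function.

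**Proposition 1.** *The functions $|t|^q$, $q\ge1$, and convex piecewise quadratics with finitely many pieces are regular. A real-analytic or semialgebraic convex function on an open interval agrees with a regular function on each compact subinterval.*

*Proof.* The weight $|t-t_0|^r$ is doubling for $r>-1$, which gives the first assertion. For the second, use Taylor or Puiseux expansion. On a one-sided neighborhood of any $t_0$, either $g''=0$ or $g''$ is comparable to such a weight. Continue $g''$ by that weight, and cover the subinterval by finitely many neighborhoods. $\square$

Interior-point gradient methods move along $-d\circ\nabla f$, where $d>0$ and $\circ$ is the component-wise product. Merritt and Zhang (Ref. 1) proved convergence for full-rank totally nonnegative least squares with $d_i=x_i/(A^TAx)_i$, and compared this choice with $d=x^p$. Wider classes of scalings are treated in (Refs. 2–3). We ask whether convergence of the path requires any assumption on the scaling at all.

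The usual tools do not answer this question. Length bounds from the Łojasiewicz inequality (Ref. 4) need an angle condition, which fails when some $d_i$ vanish relative to others. Those from self-contractedness (Ref. 5) need a fixed metric. For general smooth convex functions, even alternating minimization can fail to converge (Ref. 6).

The closest positive results we know concern special cases. For linear objectives, the length of a scaled step is bounded by the decrease in the objective (Ref. 7). Luo and Tseng (Ref. 8) proved convergence of coordinate descent for losses of positive curvature, under almost cyclic or Gauss–Southwell ordering. Güntürk and Thao (Ref. 9) proved finite length for relaxed projections in arbitrary order, a quadratic case, with a constant depending on the angles between the subspaces. Kirchheim, Kopecká and Müller (Ref. 10) obtained angle-independent estimates for projections, but on displacement rather than length.

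Our bound allows kinks, vanishing or infinite curvature, and polyhedral constraints, and it is uniform in the weights. We borrow three ideas: cutting a path into blocks in which every index is active (Ref. 9), replacing slopes by others with the same sign pattern (Ref. 11), and deducing a length bound from a cone condition (Ref. 5).

Section 2 states the result, Section 3 proves it, and Section 4 gives examples that delimit it. Subscripts denote components unless they label blocks, and $\|\cdot\|$ is the Euclidean norm.

## 2 Scaled Gradient Trajectories

Let $N_P(x)$ be the normal cone of $P$ at $x$. A *scaled gradient trajectory* is a locally absolutely continuous curve in $P$ such that, for almost every $t$,

$$\dot x=-d\circ s+\zeta,\qquad d\ge0,\qquad s\in\partial f(x)+N_P(x). \tag{2}$$

Here $\zeta(t)$ is a locally integrable perturbation, which may be zero. The scaling $d(t)$ may vanish, be unbounded, and depend on time in any way. The normal cone supplies the multipliers of the constraints. Thus (2) includes the continuous versions of the methods in (Refs. 1–3).

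**Theorem 1.** *Let all the $g_j$ be $(\kappa,\nu)$-regular. There is a constant $C$, depending only on $A$, $B$, $\kappa$ and $\nu$, such that every trajectory (2) satisfies*

$$\int_{t_1}^{t_2}\|\dot x\|\,dt\le C\left(\|Ax(t_2)-Ax(t_1)\|+\int_{t_1}^{t_2}\|\zeta\|\,dt\right). \tag{3}$$

For weighted least squares, for example, $C$ depends on neither the weights nor the data vector. Together with Proposition 1, the theorem gives the following.

**Corollary 1.** *Suppose that $\zeta$ is integrable and that one of the following holds:*

*(a) the $g_j$ are regular and $Ax(t)$ is bounded;*

*(b) each $g_j$ is convex and real-analytic or semialgebraic on an open interval, and $a_j^Tx(t)$ stays in a compact subinterval.*

*Then the trajectory has finite length and converges.*

**Corollary 2.** *Let the $g_j$ be $(\kappa,\nu)$-regular, and let $C$ be the constant for $P=\mathbb R^n$. Then*

$$\sum_{k<N}\|x^{k+1}-x^k\|\le 2C\,\|Ax^N-Ax^0\|$$

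*in each of the following cases:*

*(a) each step changes one coordinate, and $f$ is strictly decreasing along the step;*

*(b) $\nabla f$ is $\Lambda$-Lipschitz and $x^{k+1}=x^k-d^k\circ\nabla f(x^k)$, where $0\le d^k_i\le 1/(2C\Lambda)$.*

*Proof.* Interpolate linearly. In case (a), (2) holds with $\zeta=0$. In case (b), it holds with $\zeta=d^k\circ(\nabla f(x)-\nabla f(x^k))$, and $\|\zeta\|\le\|\dot x\|/(2C)$. $\square$

Since $d=0$ is allowed, the limit need not be optimal. Suppose, however, that the iterates in (b) are positive and converge to $\bar x$, and that $\sum_kd_i^k=\infty$ whenever $\bar x_i>0$. Then $\partial_if(\bar x)=0$ for those $i$. For the other $i$ we have $\partial_if(\bar x)\ge0$, since otherwise $x_i^k$ would eventually be nondecreasing, as in (Ref. 1). So $\bar x$ minimizes $f$ over $x\ge0$.

## 3 Proof of the Length Bound

We first work with polygonal paths and a separable function. Let $G_1,\dots,G_M$ be strictly convex and $\kappa$-doubling. Put $\gamma_j=G_j'$ and $\gamma(z)=(\gamma_j(z_j))_j$. Let $U=-U$ be a finite set of unit vectors in $\mathbb R^M$ with span $L$, and put

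$$\mathcal K_U(z)=\operatorname{cone}\{u\in U:\gamma(z)^Tu\le0\}.$$

A *chain* is a finite sequence $z^0,\dots,z^N$. Its displacement is $\Delta=z^N-z^0$, and its *$U$-defect* is

$$e=\sum_i\operatorname{dist}\big(z^{i+1}-z^i,\ \mathcal K_U(z^{i+1})\big).$$

Thus descent is tested at the end of each step. A family of chains, each with its own functions $G_j$, is *pointed* if there are a finite set $U'\subset L$ and a constant $C$ such that every member satisfies

$$\operatorname{dist}\big(\Delta,\ \mathcal K_{U'}(z^0)\big)\le Ce. \tag{4}$$

**Theorem 2.** *For fixed $U$ and $\kappa$, the family of all chains is pointed.*

Below, $C$ denotes constants depending only on $U$ and $\kappa$, and $a\asymp b$ means $a/C\le b\le Ca$. We use three standard facts about polyhedral cones, always for cones from a fixed finite list.

- An intersection is finitely generated, and $\operatorname{dist}(v,K\cap K')\le C(\operatorname{dist}(v,K)+\operatorname{dist}(v,K'))$ (Ref. 12).
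- Each point $w$ of a linear image of $K$ has a preimage in $K$ of norm at most $C\|w\|$.
- $\operatorname{dist}(v,K)$ is the maximum of $w^Tv$ over $\|w\|\le1$ in the polar cone $K^\circ$.

Note that $\operatorname{dist}(\Delta,L)\le e$. By the first fact, generators outside $L$ may therefore be used in proving (4).

**Lemma 1.** *For each $N$, the chains with at most $N$ steps are pointed.*

*Proof.* Let $\mathcal P$ be the cone of tuples $w=(w^0,\dots,w^N)$ such that

- $w_j^i\le w_j^{i'}$ whenever $z_j^i\le z_j^{i'}$;
- $u^Tw^i\le0$ whenever $u\in U$ and $u^T\gamma(z^i)\le0$.

Only finitely many such cones occur, and $(\gamma(z^i))_i\in\mathcal P$. For $w\in\mathcal P$, monotone interpolation gives a separable convex function $\tilde G$ with $\nabla\tilde G(z^i)=w^i$. Hence

$$(w^0)^T\Delta\le\tilde G(z^N)-\tilde G(z^0)\le\sum_i(w^{i+1})^T(z^{i+1}-z^i)\le\|w\|e.$$

Let $\mathcal P_0$ be the projection of $\mathcal P$ on its first component. Lifting $w^0$ with bounded norm gives $\operatorname{dist}(\Delta,\mathcal P_0^\circ)\le Ce$. Every generator $u$ of $\mathcal P_0^\circ$ satisfies $\gamma(z^0)^Tu\le0$. $\square$

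**Lemma 2.** *Suppose all subchains of consecutive vertices satisfy (4). Then the chain has a subsequence with the same ends, at most $2^{|U'|+1}$ steps, and $(U\cup U')$-defect at most $Ce$.*

*Proof.* Call $\{u\in U':\gamma(z)^Tu\le0\}$ the *type* of $z$. From the current vertex, jump to the last vertex of the same type, take one original step, and repeat. Both ends of a jump have the same cone $\mathcal K_{U'}$, so (4) bounds its defect. $\square$

Repeated bisection shows that, for some $\beta=\beta(\kappa)\in(0,1]$ and all intervals $E\subset E'$,

$$C^{-1}\left(\frac{|E|}{|E'|}\right)^{1/\beta}\le\frac{\text{increment of }\gamma_j\text{ on }E}{\text{increment of }\gamma_j\text{ on }E'}\le C\left(\frac{|E|}{|E'|}\right)^{\beta}. \tag{5}$$

In particular, $\sum_jG_j$ is coercive. Its minimizer $y(z)$ on $z+L$ is called the *center* of $z$. Put

$$p(z)=z-y(z),\qquad\sigma(z)=\gamma(z)-\gamma(y(z)).$$

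Since $\gamma(y(z))\perp L$, the vectors $\sigma(z)$ and $\gamma(z)$ define the same functional on $L$.

**Lemma 3.** *We have $\|y(z)-y(z')\|\le C\operatorname{dist}(z-z',L)$ and $\|\sigma(z)\|\le C\operatorname{dist}(\sigma(z),L^\perp)$.*

*Proof.* The vector $y(z)-y(z')$ has the same sign pattern as $\gamma(y(z))-\gamma(y(z'))\in L^\perp$. So the smallest orthant face containing it meets $L$ only at zero, and the first polyhedral fact applies. Likewise, $\sigma(z)$ has the sign pattern of $p(z)\in L$. $\square$

Let $\mu_j(z;r)$ be the smaller of the increments of $\gamma_j$ on the two intervals of length $r$ adjacent to $y_j(z)$. Let $\rho_j(z;\cdot)$ be the inverse of $\mu_j(z;\cdot)$, and put $\phi_j(z;r)=r\mu_j(z;r)$. By (5), all three functions satisfy upper and lower power bounds under dilation of their arguments. Moreover,

$$\mu_j(z;|p_j|)\le|\sigma_j|\le\kappa\mu_j(z;|p_j|),\qquad \rho_j(z';\Gamma)\le C\big(\rho_j(z;\Gamma)+\|y(z')-y(z)\|\big). \tag{6}$$

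We prove Theorem 2 by induction on $\dim L$, the case $L=0$ being trivial. Fix $U$, and assume the theorem for all direction sets with smaller span.

For an index set $J$, call a chain *$(J,\epsilon)$-steady* if there is a vector $c$ with $c_J=0$ such that, with $\theta=\|c\|_\infty$,

$$|\sigma_j(z^i)-c_j|\le\epsilon\theta\qquad\text{for all }i\text{ and all }j\notin J. \tag{7}$$

By a second induction, on $|J|$, we show that the $(J,\epsilon_J)$-steady chains are pointed for some $\epsilon_J\in(0,1/2)$. For $J=\{1,\dots,M\}$ this is Theorem 2.

In Lemmas 4–6, $J$ is nonempty and $\epsilon\le\epsilon'=\min_{j\in J}\epsilon_{J\setminus\{j\}}$. Their constants do not depend on $\epsilon$.

**Lemma 4.** *There is a finite symmetric set $\hat U\subset L$ of unit vectors with the following property. Every $(J,\epsilon)$-steady chain has a subsequence with the same ends whose steps have the form*

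$$z'-z=v+\text{error},\qquad v=\sum_{u\in\hat U}\lambda_uu,\quad\lambda_u\ge0.$$

*The errors total at most $Ce$. Each $u$ in use satisfies $\sigma(z')^Tu\le0$, and $\lambda_u\le C|v_j|$ whenever $u_j\ne0$.*

*Either the subsequence has at most $C$ steps, or it consists of blocks of at most $C$ steps each. In the latter case no coordinate in $J$ vanishes on $L$, and at every vertex $z$ of block $k$,*

$$|p_j(z)|+\rho_j(z;\theta)\le C(o_j+e_k)\qquad(j\in J). \tag{8}$$

*Here $o_j$ is the oscillation of $z_j$ in the block, and $e_k$ is the block's total error.*

*Proof.* Start a block at a vertex $z$. For each $j\in J$, mark the first later vertex $z'$ with

$$|\sigma_j(z')-\sigma_j(z)|>\epsilon'\max(\theta,|\sigma_j(z)|). \tag{9}$$

End the block when every $j$ has been marked. Without its last vertex, the block is $(J\setminus\{j\},\epsilon')$-steady for an index $j$ marked last. The inner induction and Lemma 2 reduce it to boundedly many steps, and we apply them between marks so as to retain the marked vertices.

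A final incomplete block is reduced in the same way, and is attached to the preceding block if there is one. Intersecting the resulting cones with orthants gives $\hat U$, with all terms of each $v$ in one orthant. This yields the bound on $\lambda_u$.

If coordinate $j$ vanished on $L$, then $\sigma_j\equiv0$ and (9) could not occur. To prove (8), let $r=|p_j(z)|+\rho_j(z;\theta)$ at the first vertex. The right side of (9) is at least $\mu_j(z;r)/C$. If $o_j+e_k\le\xi r$ with $\xi\le1$, then (5) and Lemma 3 bound the left side by $C\xi^\beta\mu_j(z;r)$. Thus $r\le C(o_j+e_k)$, and (6) extends this to the other vertices. $\square$

From now on we work with the chain of blocks and write $e=\sum e_k$. By enlarging the $e_k$ arbitrarily little, we may assume they are positive.

For a fixed center $y$ and $I\subset J$, define

$$H_I(z)=\sum_{j\in I}\big[G_j(z_j)-G_j(y_j)-\gamma_j(y_j)(z_j-y_j)\big],\qquad \pi_j(z)=\gamma_j(z_j)-\gamma_j(y_j).$$

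The $j$-th term of $H_I$ is comparable to $\phi_j(y;|z_j-y_j|)$. If $\hat v$ is the sum of some of the terms of a step from $z$ to $z'$, then

$$H_I(z')-H_I(z)=\sum_{j\in I}\big(\pi_j(z')\hat v_j-\mathcal D_j\big)+\big[H_I(z'-\hat v)-H_I(z)\big]. \tag{10}$$

Here the convexity remainder satisfies $\mathcal D_j\asymp|\hat v_j|\,|\gamma_j(z_j')-\gamma_j(z_j'-\hat v_j)|$, by (5).

The next lemma shows that the variables in $J$ contract however different their curvatures are.

**Lemma 5.** *For every $\eta>0$ there are $\delta\in(0,1]$ and $k_0$ with the following property. Consider consecutive blocks of total error $e$, and numbers $D>0$, $\Gamma\ge0$ with $e\le\delta D$ and $\theta\le\delta\Gamma$. Suppose the first vertex satisfies $|p_j|\le D+\rho_j(\cdot\,;\Gamma)$ for $j\in J$. Then every vertex satisfies*

$$|p_j(z)|\le C\big(D+\rho_j(z;\Gamma)\big)\qquad(j\in J).$$

*If there are at least $k_0$ blocks, the last vertex satisfies this with $\eta$ in place of $C$.*

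*Proof.* Let $y$ be the first center, use it to define $\mu_j,\rho_j,\phi_j$, and put $r_j=D+\rho_j(\Gamma)$. All centers lie within $Ce$ of $y$, so $D+\rho_j(z;\Gamma)\asymp r_j$ at every vertex. It therefore suffices to estimate $|z_j-y_j|/r_j$.

Number $J=\{1,\dots,q\}$ so that $\phi_j(r_j)$ is nonincreasing in $j$. Fix $i$ and let $I=\{i,\dots,q\}$. Consider one block and a number $a>0$ such that

$$e\le aD,\qquad\theta\le a\Gamma,\qquad|z_j-y_j|\le ar_j\ \text{ on the block for all }j<i.$$

We write $\psi(a)$ for increasing functions, depending only on $U$ and $\kappa$, that tend to zero with $a$.

In each step, discard the terms that involve an index $j<i$ with $\rho_j(\Gamma)\le D$. Their coefficients are at most $CaD$. Let $\hat v$ be the sum of the remaining terms. Then a number $F=CaD$ bounds both $\|z'-z-\hat v\|$ and the movement of the center.

Every index outside $I$ that occurs in a remaining term has $|\sigma_j(z')|\le\Theta=\psi(a)\Gamma$. For $j\notin J$ this follows from (7), and for $j<i$ from $\rho_j(\Gamma)>D$. Also, $|\sigma_j(z')-\pi_j(z')|\le\kappa\mu_j(F)$ for $j\in I$. Put

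$$X_j=F+\max_{\text{block}}|z_j-y_j|,\qquad Y_j=F+\rho_j(\Theta).$$

Each $u$ in use has $\sigma(z')^Tu\le0$, and $\lambda_u\le CX_j$ whenever $u_j\neq0$. Let $H$ and $H^+$ be the values of $H_I$ at the two ends of the block. Summing (10) gives

$$H^+\le H-\sum_{\text{steps}}\sum_{j\in I}\mathcal D_j+C\sum_{j\in I}\big(X_j\mu_j(Y_j)+Y_j\mu_j(X_j)\big).$$

Suppose $X_j/Y_j$ exceeds a sufficiently large constant. By (8), some step has $|\hat v_j|\ge X_j/C$, and hence $\mathcal D_j\ge\phi_j(X_j)/C$. This is at least twice the $j$-th error term, by (5). Otherwise, both that error term and $\phi_j(X_j)$ are at most $C\phi_j(Y_j)$. Therefore

$$H^+\le H-C^{-1}\sum_{j\in I}\phi_j(X_j)+C\sum_{j\in I}\phi_j(Y_j).$$

Now $H\le C\sum_{j\in I}\phi_j(X_j)$, $H^+\ge0$ and $Y_j\le\psi(a)r_j$. By the ordering of $J$,

$$H^+\le(1-1/C)H+\psi(a)\phi_i(r_i),\qquad\phi_i(X_i)\le CH+\psi(a)\phi_i(r_i). \tag{11}$$

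Initially $H_I\le C\phi_i(r_i)$. Apply (11) successively for $i=1,\dots,q$ with bounded $a$. This shows that $H_I\le C\phi_i(r_i)$ and $X_i\le Cr_i$ throughout.

Finally, given $a_i>0$, (11) provides $a_{i-1}\in(0,a_i]$ with the following property. Once its hypotheses hold permanently with $a=a_{i-1}$, a bounded number of further blocks makes $X_i\le a_ir_i$ permanently. Choose $a_q$ small in terms of $\eta$, then $a_{q-1},\dots,a_0$, and take $\delta\le a_0$. $\square$

Let $R=\max_{j\in J}|p_j(z^0)|$. Take $\delta$ and $k_0$ from Lemma 5 for $\eta=1/2$, and group the blocks into windows of $k_0$ blocks, the last possibly shorter. In each window use $\Gamma=\theta/\delta$ and

$$D=\max_{j\in J}\big(|p_j|-\rho_j(\cdot\,;\Gamma)\big)_++\delta^{-1}(\text{error of the window}),$$

where the maximum is evaluated at the window's first vertex. In the next window, this maximum is at most $D/2$. Let $D_k$ be the value of $D$ for the window containing block $k$. Then

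$$e_k\le D_k,\qquad\sum_kD_k\le C(R+e),\qquad|p_j(z)|\le C\big(D_k+\rho_j(z;\theta)\big)\ \text{ on block }k\quad(j\in J). \tag{12}$$

Let $\bar\rho_k$ be the value of $\max_{j\in J}\rho_j(\cdot\,;\theta)$ at the first vertex of block $k$. Let $v^k$ be the sum of all terms $\lambda_uu$ in that block with $u_J\ne0$. By (12), their coefficients total at most $C(\bar\rho_k+D_k)$.

The variables in $J$ may continue to oscillate at the scale $\bar\rho_k$. We show that this oscillation forces descent in the other variables.

**Lemma 6.** *If $\theta>0$ and $\epsilon$ is sufficiently small, then*

$$c^T\sum_kv^k\le-C^{-1}\theta\sum_k\bar\rho_k+C\theta(R+e+\bar\rho_1).$$

*Proof.* We use constants $0<\xi\ll\xi'\ll1$, and assume $\epsilon\le\xi'$. Starting at a block with $\bar\rho_k=\bar\rho$, take the longest run of blocks, possibly empty, with $\sum D_k\le\xi\bar\rho$. This run and the next block form a *group*. Continue in this way until the blocks are exhausted.

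Within a run, fix the first center $y$. All centers lie within $C\xi\bar\rho$ of it, so $\bar\rho_k\asymp\bar\rho$. Let

$$I=\{j\in J:\rho_j(y;\theta)\ge\xi'\bar\rho\}.$$

Discard the terms involving $J\setminus I$. By (12), they total at most $C\xi'\bar\rho$ per block. For $j\in I$ we have $|z_j-y_j|\le C\rho_j(y;\theta)$, and hence $|\pi_j|\le C\theta$. For $\xi$ small enough in terms of $\xi'$, we also have $|\sigma_j-\pi_j|\le\xi'\theta$. Thus each remaining $u$ with $u_J\ne0$ satisfies

$$\sum_{j\in I}\pi_j(z')u_j+c^Tu\le C\xi'\theta.$$

Apply (8) to an index attaining $\bar\rho$. It shows that some step of each block has $\mathcal D_j\ge\theta\bar\rho/C$. For small $\xi'$, summing (10) over a block therefore gives

$$H^+-H+c^Tv^k\le-\theta\bar\rho/C.$$

These inequalities telescope over the run, with a boundary term of at most $C\theta\bar\rho$. For the extra block, $|c^Tv^k|+\theta\bar\rho_k\le C\theta(\bar\rho+D_k)$.

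In a completed group, $\bar\rho\le\xi^{-1}\sum D_k$. In a final incomplete group, $\bar\rho\le C(\bar\rho_1+e)$. Summing over the groups and using (12) proves the lemma. $\square$

**Proof of Theorem 2:**

We complete the inner induction. If $J\ne\emptyset$, Lemmas 1 and 4 allow us to assume that the number $\bar k$ of blocks exceeds a constant chosen at the end. If $J=\emptyset$, we use the original chain, with $\hat U=U$ and $R=\bar\rho_k=0$, $v^k=0$. Write $\sigma^0=\sigma(z^0)$ and $p^0=p(z^0)$.

*Step 1: removing the directions of small slope.* Suppose $\theta>0$, and let $C_*$ be a large constant. Among the intervals $(C_*^{-i-1},C_*^{-i}]$, $1\le i\le|\hat U|+1$, there is one, say $(\tau,\tau']$, that contains none of the numbers $|c^Tu|/\theta$ with $u\in\hat U$. Choose $\epsilon_J\le C_*^{-|\hat U|-2}$, also small enough for Lemmas 4–6. Define

$$S=\operatorname{span}\{u\in\hat U:u_J=0,\ |c^Tu|\le\tau\theta\},$$

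and let $\tilde c$ be the projection of $c$ on $S^\perp$. Then $\tilde c_J=0$ and $\|\tilde c-c\|\le C\tau\theta$.

We have $S\ne L$. For $J\ne\emptyset$ this follows from Lemma 4. For $J=\emptyset$, the equality $S=L$ would give $\operatorname{dist}(\sigma^0,L^\perp)\le C\tau\theta$, contrary to Lemma 3.

Let $\ell$ be the total coefficient of the terms with $u_J=0$ and $u\notin S$. By (7), each such term has $\tilde c^Tu\le-\tau'\theta/2$. Put $\Sigma=\ell+\sum_k\bar\rho_k$. For large $C_*$, Lemma 6 gives

$$\tilde c^T\Delta\le-\tfrac12\tau'\theta\Sigma+C\theta(R+e+\bar\rho_1). \tag{13}$$

The $(\hat U\cap S)$-defect of the chain is at most $C(\Sigma+R+e)$. The induction on dimension therefore gives

$$\Delta=v+\Delta',\qquad v\in\mathcal K_{U'}(z^0)\subset S,\qquad\|\Delta'\|\le C(\Sigma+R+e). \tag{14}$$

Only finitely many subspaces $S$ can occur, so this constant is independent of $C_*$. Note that $\Delta'_J=\Delta_J$ and $\tilde c^T\Delta'=\tilde c^T\Delta$. If $\theta=0$, we simply put $v=0$ and $\Delta'=\Delta$.

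*Step 2: a dual description.* For a large integer $Q$, let $\mathcal K$ be the cone generated by the integer vectors $u$ with $\|u\|_\infty\le Q$ and $u^T\sigma^0\le0$. We shall prove that

$$w^T\Delta'\le C\|w\|e\qquad\text{for all }w\in\mathcal K^\circ. \tag{15}$$

This suffices. Indeed, $\Delta'$ is then within $Ce$ of $\mathcal K\cap L$. The generators of that cone come from a fixed finite list and have nonpositive product with $\gamma(z^0)$. Adding $v$ gives (4).

For $w\in\mathcal K^\circ$, each $w_j$ is zero or has the sign of $\sigma^0_j$. Also, for integers $0\le a,a'\le Q$,

$$a|\sigma_i^0|\le a'|\sigma_j^0|\quad\Longrightarrow\quad a|w_i|\le a'|w_j|. \tag{16}$$

If $\theta>0$, let $j_0$ maximize $|\sigma_j^0|$ over $j\notin J$, and put $\omega=|w_{j_0}|$. For $Q\ge1/\tau$, (16) shows that the part of $w$ outside $J$ is within $C\tau\omega$ of $\omega\tilde c/\theta$. Since $\tau=\tau'/C_*$, (13) and (14) give, for large $C_*$,

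$$\sum_{j\notin J}w_j\Delta_j'\le\omega\left(-\tfrac14\tau'\Sigma+C(R+e+\bar\rho_1)\right). \tag{17}$$

If $\theta=0$, then $w$ vanishes outside $J$ and we put $\omega=0$. In both cases, (15) is now proved when $J=\emptyset$.

*Step 3: the variables in $J$.* Put $W=\sum_{j\in J}|w_j||p_j^0|$. By Lemma 3,

$$\sum_{j\in J}w_j\Delta_j\le-W+\sum_{j\in J}|w_j||p_j(z^N)|+C\|w\|e.$$

Fix a small $\eta$, with the corresponding $\delta$ and $k_0\le\bar k$. For each $j\in J$, apply Lemma 5 to the whole chain with

$$\Gamma=\max(|\sigma_j^0|,\theta/\delta),\qquad D=e/\delta+\max\{|p_i^0|:i\in J,\ |\sigma_i^0|>\Gamma\},$$

where an empty maximum is zero. The lemma and (6) give $|p_j(z^N)|\le C\eta(D+\rho_j(z^0;\Gamma))$.

By (16), $|w_j|D\le W+\|w\|e/\delta$. If $\Gamma=|\sigma_j^0|$, then $|w_j|\rho_j(z^0;\Gamma)\le CW$. Otherwise, for large $Q$, this product is at most $\omega\bar\rho_1$ times a constant depending on $\delta$. Fixing $\eta$ small enough, we obtain

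$$\sum_{j\in J}w_j\Delta_j\le-\tfrac12W+C\omega\bar\rho_1+C\|w\|e. \tag{18}$$

It remains to absorb the term $C\omega R$ of (17). Let $R=|p_i^0|$. If $|\sigma_i^0|/\theta$ exceeds a sufficiently large constant, then (16), with $Q$ large, bounds this term by $W/2$. Otherwise $R\le C\bar\rho_1$. Adding (17) and (18) thus gives

$$w^T\Delta'\le\omega\left(-\tfrac14\tau'\Sigma+C\bar\rho_1\right)+C\|w\|e.$$

By (6), $\Sigma\ge\bar k(\bar\rho_1/C-e)$. So either $\bar\rho_1\le2Ce$, or the bracket is nonpositive once $\bar k$ exceeds a constant. In both cases (15) holds. This completes both inductions. $\square$

We now pass from pointedness to length. Let $\mathcal K_U^-(z)$ be the cone generated by those $u\in U$ with $\gamma(z)^Tu<0$. Let $e^-$ be the defect defined with these cones.

**Lemma 7.** *For $\kappa$-doubling $G_j$, not necessarily strictly convex, every chain has length at most $C(\|\Delta\|+e^-)$.*

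*Proof.* Take $U'\supset U$ from Theorem 2, without the zero vector. Replace $\gamma(z)$ by $\gamma(z)+\xi z+b'$, where $\xi>0$ is small and $b'$ is small and generic. This preserves $\kappa$ and the strict descent inequalities at the vertices. It also makes $\gamma(z^i)^Tu\ne0$ for all $i$ and all $u\in U'$. Close the chain by a step from $z^N$ to $z^0$. The closed chain has defect $e\le e^-+\|\Delta\|$.

Fix a type, as in Lemma 2, that occurs in the chain, and let $K$ be its cone. Its generators lie in an open half-space, and there are finitely many types. So some $w$ with $\|w\|\le C$ satisfies $w^Tv\le-\|v\|$ on $K$.

Along a step ending at this type, $w^Tz$ decreases by at least the length of the step, up to $C$ times its defect. The subchain from such a step to the next one starts at this type. By (4), it increases $w^Tz$ by at most $C$ times its defect.

Summing around the closed chain shows that these steps have total length at most $Ce$. Now sum over the types. $\square$

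**Proof of Theorem 1:**

Let $E_{jl}$ be the closed intervals on which $g_j$ agrees with a doubling function $G_{jl}$. Let $z_{jl}(t)$ be the projection of $a_j^Tx(t)$ on $E_{jl}$. Then $z$ is locally absolutely continuous, and

$$\sum_l|z_{jl}(t_2)-z_{jl}(t_1)|=|a_j^Tx(t_2)-a_j^Tx(t_1)|.$$

Let $V(t)$ be the subspace orthogonal to the active rows of $B$ and to those $a_j$ for which $a_j^Tx(t)$ is a breakpoint. For almost every $t$, we have $\dot x\in V(t)$.

Let $O$ be the smallest orthant face containing $-s$. By (2), $\dot x-\zeta\in O$. Hence $\dot x$ is within $C\|\zeta\|$ of a sum $\sum\lambda_vv$, with $\lambda_v\ge0$ and unit vectors $v\in O\cap V$. These vectors come from a finite list determined by $A$ and $B$, and each has $s^Tv<0$.

For $v\in V$, let $u(v)$ have the entry $a_j^Tv$ in position $(j,l)$ when $a_j^Tx(t)$ is interior to $E_{jl}$, and zeros elsewhere. Then $\dot z=u(\dot x)$ almost everywhere, and $\gamma(z)^Tu(v)=s^Tv$. The vectors $u(v)$ in the sum are thus strict descent directions. After normalization they belong to a finite symmetric set $U$ depending only on $A$, $B$ and $\nu$.

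Since they lie in an open half-space, $\sum\lambda_v\le C\|\sum\lambda_vu(v)\|$. Consequently,

$$\|\dot x\|\le C(\|\dot z\|+\|\zeta\|),\qquad\operatorname{dist}\big(\dot z,\mathcal K_U^-(z)\big)\le C\|\zeta\|.$$

Sample $z$ on partitions of $[t_1,t_2]$ whose mesh tends to zero. A strict descent direction at a point remains one nearby. By dominated convergence, the defects $e^-$ have upper limit at most $C\int\|\zeta\|$. The polygonal lengths tend to $\int\|\dot z\|$, so Lemma 7 proves (3). $\square$

## 4 Examples

Three examples show the roles of the structure of $f$, of convexity, and of the step length.

**Example 1.** The function

$$f(x)=\frac{x_1^2}{2+x_3}+\frac{x_2^2}{2-x_3}$$

is convex and rational for $|x_3|<2$. If $x_1>3x_2>0$, it is strictly decreasing in $x_3$ on $[-1,1]$. If $x_2>3x_1>0$, it is strictly increasing there. Reduce $x_1$ and $x_2$ alternately, and after each reduction move $x_3$ across $[-1,1]$. This is a bounded trajectory with $\zeta=0$ that does not converge. Convexity and analyticity therefore cannot replace the form (1).

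**Example 2.** The same moves decrease $f(x)=x_1(2+x_3)+x_2(2-x_3)$, which is a sum of quadratic functions of linear forms. So convexity of the losses cannot be dropped.

**Example 3.** Let $f(x)=\frac12(x_1+x_2)^2+x_3$, and suppose $x_1^k+x_2^k=(-1)^k/k$. Put $\delta_k=1/k+1/(k+1)$. Add $(-1)^{k+1}\delta_k$ to either $x_1$ or $x_2$, and subtract $\delta_k/(k+1)$ from $x_3$. This is an exact line search step along $-d\circ\nabla f$ for some $d\ge0$.

The changes in $x_3$ are summable. The difference $x_1-x_2$ changes by $\pm\delta_k$, with the sign at our disposal, and can be made to oscillate. The iterates are then bounded but do not converge. Hence Corollary 2 does not extend to exact line search with arbitrary scalings.

## 5 Concluding Remarks

For convex linear models with piecewise doubling losses, the length of a diagonally scaled gradient trajectory has a bound that involves neither the scaling nor the weights. The scaling affects the speed of the method and whether its limit is optimal. For unperturbed trajectories with bounded $Ax(t)$, it has no effect on the existence of that limit.

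We have not estimated the constant, and the step restriction in Corollary 2(b) may be very small. We also have not proved the bound for arbitrary convex losses. The doubling condition ensures that moving a variable dissipates a definite part of its energy. It remains open whether (3) holds for all convex $g_j$ with a constant depending only on $A$ and $B$.
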